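# A Wide Neighborhood Interior-point Algorithm with the Second-order Term under the Square Root for Block-structured Linear Optimization

Claude

*Autonomous unpublished manuscript*

We move the second-order term of a predictor-corrector method under the square root of Darvay's search direction. The resulting algorithm is deterministic, stays in the wide neighborhood of Darvay and Takács, and uses one factorization and $O(\log^2 n)$ backsolves per iteration. Suppose that the $n$ variables are split into given blocks of size at most $\ell$, and that the constraint matrix is block diagonal up to a perturbation of rank $r$. From a suitably centered starting point, the algorithm divides the duality gap by $\exp(L)$ in $O((r+1)\sqrt{\ell}\,\log^{3/2}n\,(L+\log n))$ iterations. For two-stage stochastic problems, this is polylogarithmic in the number of scenarios.

We also prove two lower bounds. If the complementarity products must stay between a fixed fraction of their mean and $K$ times their mean, then a polygonal path can need $\Omega(\sqrt{n/K}\,L)$ segments, even for $\ell=2$ and $r=1$. This holds for $K$ up to order $n$, and for $L$ from a constant up to order $\sqrt n$. Moreover, when $n\ge16r^2\ell$, deterministic methods that see the problem only through Newton systems and ignore the labels of the variables need $\Omega(r\sqrt\ell)$ solves.

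***Keywords***: *Linear optimization, Interior-point methods, Predictor-corrector methods, Wide neighborhood, Block structure.*

## 1. Introduction

Primal-dual interior-point methods (IPMs) for linear optimization (LO) control the products $x_is_i$ relative to their mean $\mu$. Small neighborhoods of the central path bound these products on both sides, and so does the symmetric neighborhood of Colombo and Gondzio [5]. Wide neighborhoods bound them only from below.

Ai and Zhang [2] obtained $O(\sqrt nL)$ iterations in a wide neighborhood, where $n$ is the number of variables and $L$ is the logarithm of the required gap reduction. Darvay and Takács [7] proved the same bound in a larger neighborhood, using the square-root direction of Darvay [6]. Abedi and Kheirfam [1] combined this direction with a second-order term of Mehrotra type [13]. These results show that a wide neighborhood does no worse than a small one, but they draw no advantage from the absence of an upper bound on the products.

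In the corrector of [1], the centering target lies under a square root and the second-order term is added outside it. We ask what happens if the second-order term is placed under the root as well. It then acts at first order in the step size. When one of $x_i,s_i$ grows quickly, the other hardly falls, and a wide neighborhood tolerates the large product that results. The iterates become almost monotone, which makes it possible to count them by a determinant argument.

Let the variables be split into given blocks of size at most $\ell$, and let the constraint matrix differ from a block diagonal one by rank $r$. We prove three results.

- From a start that is balanced within each block, the algorithm needs $O((r+1)\sqrt\ell\log^{3/2}n\,(L+\log n))$ iterations (Theorem 1). Linking rows and linking columns may both be present, and the algorithm does not need to know them.
- Large products are necessary for such a bound. In a two-sided neighborhood with $x_is_i\le K\mu$, the worst-case number of segments of a polygonal path is of order $\sqrt{n/K}\,L$, in the ranges stated in Theorem 2 and Proposition 1.
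- For halving the gap when $n\ge16r^2\ell$, the factor $r\sqrt\ell$ is optimal up to logarithms among deterministic, label-invariant methods based on Newton solves (Theorem 3).

The closest upper bound is due to Lee and Sidford [11]. For $m$ equations and bounds on the variables, they need $\sqrt m\,L$ iterations up to logarithmic factors, which is fewer than we need in that case. Their weights come from leverage scores, which they estimate by randomization. Computing these scores exactly takes about $m$ solves per iteration. Our algorithm uses neither leverage scores nor randomization.

For general blocks, both $m$ and $n-m$ grow with the number of blocks. The published IPM bounds that we know, including [11] and Zhao's bound for two-stage problems [18], then grow like the square root of that number. If only rows or only columns link the blocks, one can instead apply a cutting-plane method [17] to the linking variables. Each round then solves all block problems, so the factor $L$ enters twice.

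Earlier lower bounds include the $\Omega(n^{1/3})$ bound of Todd and Ye [16] for a class of long-step methods, and the bound of Deza et al. [8], of order $\sqrt n$ up to logarithms, for following the central path closely. Allamigeon et al. [3] count segments in a wide neighborhood. We know of no earlier determination of the dependence on $K$.

Several ingredients come from other work. Repeated correctors with one factorization are used by Gondzio [9]. Our corrector is a damped and block-averaged form of the fixed-point equation for a central point used by Jiang, Kyng and Zöcklein [10], which rests on the Chen–Harker–Kanzow–Smale function. Raising the weights of fast-moving coordinates is an idea of Mądry [12] for flow problems. Lemma 1 uses a basis of maximal determinant, as in [4], and Theorem 3 uses a resisting oracle in the sense of [14].

Sect. 2 describes the problem and its block structure. Sect. 3 states the algorithm and Sect. 4 analyzes it. Sect. 5 contains the lower bounds, and Sect. 6 concludes.

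Products, quotients, roots, absolute values and inequalities of vectors are componentwise. We write $e$ for the all-one vector, $e_i$ for a unit vector, $\|\cdot\|$ for the Euclidean norm, $u^+$ for the positive part of $u$, and $u_B$ for its restriction to an index set $B$. Arithmetic is exact.

## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have full row rank, with $n\ge2$, and consider

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

We assume that the set $\mathcal F^0$ of feasible triples with $x,s>0$ is nonempty. For such a triple, put $v=\sqrt{xs}$ and $\mu=x^Ts/n$. The triple is central if $xs=\mu e$. The neighborhood of Darvay and Takács is

$$\mathcal W(\tau,\beta)=\{(x,y,s)\in\mathcal F^0:\ \|(\sqrt{\tau\mu}\,e-v)^+\|\le\sqrt{\beta\tau\mu}\}.$$

Throughout, $0<\tau\le\frac1{16}$ and $0<\beta\le\frac14$. Every point of $\mathcal W(\tau,\beta)$ therefore satisfies

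$$v\ge\tfrac12\sqrt{\tau\mu}\,e.\tag{1}$$

For a target $u\in\mathbb R^n$, the square-root direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=2v(u-v).\tag{2}$$

The target $u=\sqrt{\tau\mu}\,e$ gives Darvay's direction, and $u=0$ gives the predictor of [1]. Define

$$d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s},\qquad q(u)=\frac{d_x-d_s}2 .$$

Since $d_x+d_s=2(u-v)$, we have $q(u)^2=(u-v)^2-\Delta x\Delta s$. Thus $q(u)^2$ carries the second-order term. The orthogonality of $\ker A$ and $\operatorname{range}A^T$ gives

$$\|q(u)\|=\|u-v\|,\qquad \|q(u)-q(u')\|=\|u-u'\|.\tag{3}$$

Fix a partition of $\{1,\dots,n\}$ into blocks of size at most $\ell$. We say that the problem has *coupling rank at most $r$* if, possibly after invertible row operations,

$$A=A_0+E,\qquad \operatorname{rank}E\le r,\tag{4}$$

where each row of $A_0$ is supported in a single block. Row operations do not change $\Delta x$ or $\Delta s$. The following examples will be useful.

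- With singleton blocks, one can take $r=\min\{m,n-m\}$. Indeed, take $A_0=0$, or reduce a basis of $A$ to the identity and put the other columns in $E$.
- A block diagonal matrix with $r_1$ linking rows and $r_2$ linking columns has $r\le r_1+r_2$.
- A two-stage stochastic problem with $n_0$ first-stage variables and $n_1$ variables per scenario has $r\le n_0$ and $\ell=n_1$. Here the first-stage variables are singleton blocks.

## 3. Primal-dual predictor-corrector algorithm

We use the parameters

$$\Lambda=\ln\frac n\tau,\qquad \eta=\frac1{30\Lambda},\qquad k=\left\lceil\frac1\eta\ln\Big(\frac2\eta\sqrt{\frac n\tau}\Big)\right\rceil .$$

Since $n/\tau\ge32$, we have $\eta<\frac1{100}$. For an index $i$ in the block $B$, define

$$\psi(q)_i=\sqrt{4\tau\mu+(1-3\eta)q_i^2+\eta\,\frac{\|q_B\|^2}{|B|}}.\tag{5}$$

Each corrector solves (2) with the target $\psi(q)$, where $q$ comes from the preceding direction. The last term in (5) shares a small part of the correction within each block.

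Put $\omega=1$ if $\ell=1$, and $\omega=\frac32\sqrt{\ell/\eta}$ otherwise. We call a point *balanced* if

$$\|v_B\|\le\omega v_i\quad\text{for every block }B\text{ and every }i\in B.\tag{6}$$

For singleton blocks, every point is balanced. In general it is enough that the products within each block differ by a factor of at most $225$.

---

**Primal-dual predictor-corrector algorithm**

**Input:** an accuracy $\epsilon>0$, the parameters $\tau,\beta$, a partition into blocks, and a balanced point $(x^0,y^0,s^0)\in\mathcal W(\tau,\beta)$.

Start from this point and repeat the following while $x^Ts>\epsilon$.

**Predictor direction.** Set $u^{(0)}=0$ and solve (2) for this target.

**Corrector directions.** For $l=1,\dots,k$, set $u^{(l)}=\psi(q(u^{(l-1)}))$ and solve (2) for this target.

**Step.** Let $u=u^{(k)}$, with direction $(\Delta x,\Delta y,\Delta s)$. Set

$$\theta=\min\Big\{1,\ \min_i\frac{v_i}{u_i}\Big\},\qquad (x,y,s):=(x,y,s)+\frac{\theta}{1+\theta}(\Delta x,\Delta y,\Delta s).$$

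---

All $k+1$ systems of an iteration have the same matrix, and each requires $O(n)$ additional operations. For fixed $\tau$, we have $k=O(\log^2n)$. The decomposition (4) is used only in the analysis.

**Remark 1.** The self-dual embedding [15] supplies a central starting point and preserves the structure. After row operations, each block supports at most $\ell$ nonzero rows of $A_0$. Write $Ax=b$ as two inequalities. The skew-symmetric matrix of the embedding consists of copies of $\pm A$ and $\pm A^T$, bordered by two rows and two columns. Including slacks, the embedded problem has blocks of size at most $6\ell$ and coupling rank at most $2r+4$.

## 4. Analysis of the algorithm

We begin with a technical result that does not depend on the algorithm.

**Lemma 1.** Let $V_0$ be a subspace of $\mathbb R^N$. Let $h^0,\dots,h^{T-1}$ be vectors whose images in $\mathbb R^N/V_0$ span a space of dimension $d$. If $t^0>0$ and $t^{j+1}=t^j+|h^j|$, then

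$$\sum_{j=0}^{T-1}\ \min_{h\in h^j+V_0}\Big\|\frac h{t^{j+1}}\Big\|_\infty\le d\,\ln\Big\|\frac{t^T}{t^0}\Big\|_\infty ,$$

where $t^T$ denotes the last vector of the sequence.

**Proof.** We may assume $d\ge1$. Let the columns of $H$ be $d$ of the $h^j$ whose images are independent. Then $H^T$ maps $V_0^\perp$ onto $\mathbb R^d$. Moreover, for $g\in V_0^\perp$, each number $g^Th^j$ is a linear function of $H^Tg$. For $t>0$, define

$$G(t)=\Big\{g\in V_0^\perp:\ \sum_it_i|g_i|\le1\Big\},\qquad \Psi(t)=\max_{g^1,\dots,g^d\in G(t)}|\det(H^Tg^1,\dots,H^Tg^d)|>0.$$

By linear programming duality, the $j$th term of the sum is the maximum of $g^Th^j$ over $G(t^{j+1})$.

Let $g^1,\dots,g^d$ attain $\Psi(t^{j+1})$, and put $\delta_l=|(g^l)^Th^j|$. By Cramer's rule, every $g\in G(t^{j+1})$ satisfies $H^Tg=\sum_l\lambda_lH^Tg^l$ with $|\lambda_l|\le1$. Hence the $j$th term is at most $\sum_l\delta_l$. On the other hand,

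$$\sum_it^j_i|g^l_i|\le1-\delta_l\le\exp(-\delta_l),$$

so $\exp(\delta_l)g^l\in G(t^j)$. Therefore $\sum_l\delta_l\le\ln\Psi(t^j)-\ln\Psi(t^{j+1})$. Sum over $j$ and use $G(t^0)\subseteq\|t^T/t^0\|_\infty\,G(t^T)$. □

### 4.1. Analysis of the corrector directions

From now on, $u=u^{(k)}$ and $q=q(u)$.

**Lemma 2.** For every block $B$ and every $i\in B$,

$$u_i\ge\tfrac32\sqrt{\tau\mu},\qquad |q_i|\le(1+3\eta)u_i,\qquad \|u_B\|\le\sqrt{\ell/\eta}\;u_i,\tag{7}$$

$$\|u_B\|^2\le5\tau\mu|B|+(1-\eta)\|q_B\|^2.\tag{8}$$

**Proof.** Each $\psi(p)_i$ is the Euclidean norm of an affine function of $p$. The triangle inequality gives

$$\|\psi(p)-\psi(p')\|^2\le(1-3\eta)\|p-p'\|^2+\eta\sum_B\|p_B-p'_B\|^2\le(1-\eta)^2\|p-p'\|^2 .$$

By (3), the corrector map is a contraction with factor $1-\eta$. Also $\|u^{(1)}-u^{(0)}\|^2=(4\tau+1-2\eta)n\mu\le\frac54n\mu$. The choice of $k$ yields

$$\|\psi(q)-u\|\le\exp(-\eta k)\sqrt{5n\mu/4}\le\tfrac23\eta\sqrt{\tau\mu}.$$

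Write $\psi=\psi(q)$. Since $\psi\ge2\sqrt{\tau\mu}\,e$, we obtain $|u-\psi|\le\frac\eta3\psi$. This proves the first inequality in (7), and also

$$(1-\eta)\psi^2\le u^2\le(1+\eta)\psi^2.$$

The second inequality follows from $u_i^2\ge(1-4\eta)q_i^2$ and $(1-4\eta)(1+3\eta)^2\ge1$. Next,

$$\|\psi_B\|^2=4\tau\mu|B|+(1-2\eta)\|q_B\|^2,\qquad (1+\eta)(1-2\eta)\le1-\eta,$$

which gives (8). Finally, $\psi_i^2\ge\frac{\eta}{1-2\eta}\|\psi_B\|^2/|B|$, so

$$u_i^2\ge\frac{(1-\eta)\eta}{(1-2\eta)(1+\eta)}\,\frac{\|u_B\|^2}{|B|}\ge\frac\eta\ell\|u_B\|^2 .\qquad\square$$

### 4.2. Analysis of the step

Primes denote quantities at the next iterate. Put $a=\theta u/v$ and $f=\theta q/v$. Then $0<a\le e$ and $|f|\le(1+3\eta)a$. Since $x+\Delta x=x(u+q)/v$ and $s+\Delta s=s(u-q)/v$, we have

$$(1+\theta)x'=x(e+a+f),\qquad (1+\theta)s'=s(e+a-f).\tag{9}$$

**Lemma 3.** If the current point is balanced and lies in $\mathcal W(\tau,\beta)$, then the same holds for the next point. Moreover,

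$$v+\tfrac23\theta u\le(1+\theta)v'\le v+\theta u,\tag{10}$$

$$\mu'\le\exp(-\theta/3)\,\mu,\qquad \theta\ge\tfrac13\sqrt{\tau\eta/n}.\tag{11}$$

**Proof.** The step preserves the equality constraints. Since $a\pm f\ge-3\eta a$, relation (9) shows that $x',s'>0$. Also

$$(1+a_i)^2\ge(1+a_i)^2-f_i^2\ge1+2a_i-7\eta a_i^2\ge(1+\tfrac23a_i)^2,$$

which proves (10).

Summing (8) over the blocks and using (3), we get

$$0\le2u^Tv=\|u\|^2+n\mu-\|q\|^2\le(1+5\tau)n\mu-\eta\|q\|^2.\tag{12}$$

As $\Delta x^T\Delta s=0$ and $\theta\le1$, it follows that

$$n\mu'=n\mu+\frac{2\theta}{1+\theta}v^T(u-v)\le\Big(1-\frac{(1-5\tau)\theta}{1+\theta}\Big)n\mu\le\Big(1-\frac\theta3\Big)n\mu .$$

Relations (8) and (12) also give $\|u\|^2\le(1+5\tau)n\mu/\eta$. Together with (1), this proves the lower bound on $\theta$.

By (7) and (10), we have $(1+\theta)v'\ge v+\theta\sqrt{\tau\mu}\,e$. Since $\mu'\le\mu$,

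$$e-\frac{v'}{\sqrt{\tau\mu'}}\le e-\frac{v'}{\sqrt{\tau\mu}}\le\frac1{1+\theta}\Big(e-\frac v{\sqrt{\tau\mu}}\Big).$$

Taking positive parts shows that the next point lies in $\mathcal W(\tau,\beta)$.

Balance is automatic for $\ell=1$. Otherwise, (6), (7) and (10) give, for $i\in B$,

$$(1+\theta)\|v'_B\|\le\|v_B\|+\theta\|u_B\|\le\omega(v_i+\tfrac23\theta u_i)\le(1+\theta)\omega v_i'.\qquad\square$$

### 4.3. Iteration bound

Assume (4). Consider any $M$ consecutive iterations, renumbered $0,\dots,M-1$, such that

$$\theta_0+\dots+\theta_{M-1}\le\Lambda.\tag{13}$$

We rescale the iterates and record their total variation:

$$\nu_j=\prod_{l<j}(1+\theta_l),\qquad z^j=\nu_j(x^j,s^j),\qquad h^j=z^{j+1}-z^j,\qquad t^j=z^0+\sum_{l<j}|h^l|.$$

By (13), we have $\nu_j\le n/\tau$. By (9),

$$h^j/z^j=(a^j+f^j,\ a^j-f^j).\tag{14}$$

The next lemma says that the sequence $z^j$ is almost increasing.

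**Lemma 4.** We have $t^j\le3z^j$ for $j\le M$, and $t^{j+1}\le6z^j$ for $j<M$. Moreover, $t^M\le(n/\tau)^3t^0$.

**Proof.** On $[0,1]$ we have $1+\frac23\xi\ge\exp(\xi/2)$. Hence (10), (1) and $v_i^M\le\sqrt{n\mu_0}$ give

$$\exp\Big(\frac12\sum_{j<M}a_i^j\Big)\le\frac{\nu_Mv_i^M}{v_i^0}\le2\Big(\frac n\tau\Big)^{3/2}\le\Big(\frac n\tau\Big)^2 .$$

Thus $\sum_ja^j_i\le4\Lambda$ for every $i$.

Consider the component of $z$ belonging to $x_i$ or to $s_i$, and let $\rho_j\ge1$ be the corresponding component of $t^j/z^j$. If this component of $h^j$ is nonnegative, then $\rho_{j+1}\le\rho_j$. Otherwise, by (14), the component of $z$ falls by a fraction $\xi\le3\eta a_i^j$, and

$$\rho_{j+1}=\frac{\rho_j+\xi}{1-\xi}\le\rho_j\frac{1+\xi}{1-\xi}\le\rho_j\exp(7\eta a_i^j).$$

Since $\rho_0=1$, we obtain $\rho_j\le\exp(28\eta\Lambda)<3$. The second claim follows from $|h^j|\le3z^j$.

Finally, orthogonality gives

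$$(x^M)^Ts^0+(x^0)^Ts^M=n(\mu_0+\mu_M)\le2n\mu_0.$$

With (1), this yields $(x^M,s^M)\le(8n/\tau)(x^0,s^0)$. Therefore $t^M\le24(n/\tau)^2t^0\le(n/\tau)^3t^0$. □

Let $V_0=\ker A_0\times\operatorname{range}A_0^T$, and define

$$N_j=\min_{h\in h^j+V_0}\|h/z^j\|_\infty .$$

This number measures the part of the step that independent blocks could not produce.

**Lemma 5.** We have $\sum_{j<M}N_j\le18(2r+1)\Lambda$.

**Proof.** Let $V=\ker A\times\operatorname{range}A^T$. Its subspace $(\ker A\cap\ker E)\times A^T(\ker E^T)$ has codimension at most $2r$ in $V$ and lies in $V_0$. Every $h^j$ belongs to $V+\mathbb Rz^0$, so Lemma 1 applies with $d\le2r+1$. Now use the last two claims of Lemma 4. □

**Lemma 6.** Every iteration satisfies $5\theta_j+2N_j\ge\eta/(2\omega)$.

**Proof.** We omit the index $j$. The claim is clear if $\theta=1$. Otherwise $v_i=\theta u_i$ for some $i$. Let $B$ be the block containing $i$. By (6),

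$$\|v_B\|\le\omega\theta\|u_B\|.\tag{15}$$

Let $\tilde h$ attain the minimum defining $N$, and write $\tilde h/z=(\tilde a+\tilde f,\ \tilde a-\tilde f)$. Then $\|\tilde a\|_\infty\le N$ and $\|\tilde f\|_\infty\le N$.

Each row of $A_0$ is supported in one block. Hence the two halves of any vector in $V_0$ remain orthogonal after restriction to $B$. Applying this to $h-\tilde h$ and using (14), we get

$$\|(\theta u-v\tilde a)_B\|=\|(\theta q-v\tilde f)_B\| .$$

Consequently $\theta\|q_B\|\le\theta\|u_B\|+2N\|v_B\|$. By (8) and (1), we also have

$$\|u_B\|\le5\|v_B\|+(1-\tfrac\eta2)\|q_B\|.$$

These two inequalities give $\frac\eta2\theta\|u_B\|\le(5\theta+2N)\|v_B\|$, and (15) completes the proof. □

**Theorem 1.** Let the problem have coupling rank at most $r$ for the given partition into blocks of size at most $\ell$. Let the starting point be balanced and lie in $\mathcal W(\tau,\beta)$, and suppose that $L=\ln((x^0)^Ts^0/\epsilon)\ge1$. Then all iterates lie in $\mathcal W(\tau,\beta)$, and the algorithm stops after at most

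$$\min\left\{\Big(\frac{144(r+1)\omega\Lambda}{\eta}+1\Big)\Big\lceil\frac{3L}\Lambda\Big\rceil,\ \ \Big\lceil9L\sqrt{\frac n{\tau\eta}}\Big\rceil\right\}$$

iterations. For fixed $\tau$, this is

$$O\Big(\min\big\{(r+1)\sqrt\ell\,\log^{3/2}n\,(L+\log n),\ \sqrt{n\log n}\,L\big\}\Big).$$

**Proof.** Lemma 3 gives membership in the neighborhood and the second bound. If $M$ consecutive iterations satisfy (13), then Lemmas 5 and 6 give

$$\frac{M\eta}{2\omega}\le5\Lambda+36(2r+1)\Lambda\le72(r+1)\Lambda .$$

Any run of more than $144(r+1)\omega\Lambda/\eta$ iterations therefore violates (13). By (11), such a run multiplies the gap by at most $\exp(-\Lambda/3)$. This proves the first bound. □

The examples of Sect. 2 give the following special cases.

**Corollary 1.** Fix $\tau$.

1. With singleton blocks and any start in $\mathcal W(\tau,\beta)$, the algorithm needs $O((1+\min\{m,n-m\})\log n\,(L+\log n))$ iterations.
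2. For a two-stage stochastic problem, with one block per scenario and a balanced start in $\mathcal W(\tau,\beta)$, it needs $O(n_0\sqrt{n_1}\log^{3/2}n\,(L+\log n))$ iterations.

## 5. Comparison with other methods

### 5.1. Two-sided neighborhoods

For $0<\gamma\le1\le K$, let

$$\mathcal S(\gamma,K)=\{(x,y,s)\in\mathcal F^0:\ \gamma\mu e\le xs\le K\mu e\}.$$

The usual small and symmetric neighborhoods lie in such sets with constant $\gamma$ and $K$. By (1), the part of $\mathcal W(\tau,\beta)$ where $xs\le K\mu e$ lies in $\mathcal S(\tau/4,K)$. The next result applies to every method whose steps, as whole segments, stay in such a set, however they are computed.

**Theorem 2.** Let $0<\gamma\le1\le K\le\gamma^2n/324$. There is a problem with $n$ variables, blocks of size at most $2$ and coupling rank at most $1$ that has the following property. For $\exp(-\sqrt n)\le\epsilon\le\frac1{36}$, every polygonal path in $\mathcal S(\gamma,K)$ from gap at least $20/\gamma^2$ to gap at most $\epsilon$ has at least

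$$\frac\gamma{108}\sqrt{\frac nK}\,\ln\frac1{36\epsilon}$$

segments.

**Proof.** Put $\delta=\frac9\gamma\sqrt{K/n}\le\frac12$, $N=\lfloor n/4\rfloor$ and $t_j=(1-\delta)^j$. The nonnegative variables are $x_j,x_j'$ for $1\le j\le N$ and $x_i''$ for $1\le i\le n-2N$. The problem is

$$\min\sum_jt_jx_j'\quad\text{subject to}\quad x_j+x_j'=\delta t_j\ \ (1\le j\le N),\qquad \sum_ix_i''=\sum_jx_j'.$$

The blocks are the pairs $\{x_j,x'_j\}$ and the singletons $\{x''_i\}$, and only the last row links them. Dual feasibility means that all $s_i''$ have a common value $\sigma$, that $s_j'=s_j+t_j-\sigma$, and that all slacks are nonnegative. Thus $\mathcal F^0\ne\emptyset$, and

$$n\mu=\sum_j\delta t_js_j+\sum_jt_jx_j'.\tag{16}$$

We first bound the gap in terms of $\sigma$. Let $C=1+4/\gamma$. The $x_j'$ with $t_j\le C\sigma$ have sum at most $C\sigma$, because $x'_j\le\delta t_j$. If $t_j>C\sigma$, then $s'_j>4\sigma/\gamma$, so $\sigma x_j'\le\frac\gamma4x_j's_j'$. In $\mathcal S(\gamma,K)$ we therefore have

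$$\frac{\gamma n\mu}2\le\sum_ix_i''s_i''=\sigma\sum_jx_j'\le\frac{5\sigma^2}\gamma+\frac{\gamma n\mu}4 .$$

That is,

$$n\mu\le20\sigma^2/\gamma^2.\tag{17}$$

In particular, the path starts with $\sigma\ge1$.

Next let $l$ be the largest integer with $t_l^2>2\epsilon$. Then $1\le l<\sqrt n/(2\delta)\le n/18$, and so $t_{N+1}\le t_l/2$. If $\sigma\ge2t_l$, then $s_j\ge t_l$ for $l\le j\le N$, and (16) gives $n\mu\ge t_l(t_l-t_{N+1})>\epsilon$. Hence the path ends with

$$\sigma<2t_l\le4t_{l+1}\le6\sqrt\epsilon.$$

Suppose that on one segment $\sigma$ takes three consecutive values $t_{j-1},t_j,t_{j+1}$, where $1\le j\le N$. On this segment, $s_j$ is an affine function of $\sigma$. It is at least $t_{j-1}-t_j$ at $\sigma=t_{j-1}$, and it is nonnegative at $\sigma=t_{j+1}$. At $\sigma=t_j$ we therefore have

$$s_j'=s_j\ge\frac{(t_{j-1}-t_j)(t_j-t_{j+1})}{t_{j-1}-t_{j+1}}\ge\frac{\delta t_j}2 .$$

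Using (17) at this point, we obtain

$$\frac{\delta^2t_j^2}2\le x_js_j+x_j's_j'\le2K\mu\le\frac{40Kt_j^2}{\gamma^2n},$$

contrary to the choice of $\delta$.

Within $[t_{N+1},1]$, each segment thus covers an interval of logarithmic length at most $-3\ln(1-\delta)\le6\delta$. Together the segments cover $[6\sqrt\epsilon,1]\subseteq[t_{N+1},1]$. Their number is therefore at least $\frac1{12\delta}\ln\frac1{36\epsilon}$. □

Fix $\gamma$, $K$ and $\tau$, and start this problem at the central point with gap $20/\gamma^2$. To reach the gap $\frac1{100}$, every polygonal path in $\mathcal S(\gamma,K)$ needs $\Omega(\sqrt n)$ segments. The algorithm of Sect. 3 needs $O(\log^{5/2}n)$ iterations.

The dependence on $n$ and $K$ in Theorem 2 is sharp.

**Proposition 1.** Let $2\le K\le n$, $\gamma\le\frac45$ and $\delta=\frac12\sqrt{K/n}$. For every problem, the segment between the central points with parameters $\mu$ and $(1-\delta)^2\mu$ lies in $\mathcal S(\gamma,K)$. Hence $\lceil\sqrt{n/K}\,L\rceil$ segments suffice to divide the gap of a central point by $\exp(L)$.

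**Proof.** Denote the endpoints by $(x,s)$ and $(x',s')$, and put $w=\sqrt{xs'}-\sqrt{x's}$. From $(x-x')^T(s-s')=0$ we get $\|w\|^2=n\delta^2\mu$. At the point with parameter $\lambda\in[0,1]$ on the segment, the vector of products is

$$\rho e+\lambda(1-\lambda)w^2,\qquad \rho=(1-\lambda\delta)^2\mu\ge\mu/4 .$$

Its components lie in $[\rho,(1+K/4)\rho]$, and their mean lies in $[\rho,\frac54\rho]$. □

### 5.2. Methods based on Newton solves

Fix a partition into blocks of size exactly $\ell$. Consider problems with $b=Ae$ and $c=e$, so that $(e,0,e)$ is central with gap $n$. A *solve* takes any vectors $d>0$ and $g$ and returns the unique pair with

$$\Delta x\in\ker A,\qquad\Delta s\in\operatorname{range}A^T,\qquad \Delta x/d+d\,\Delta s=g.$$

We consider deterministic methods that learn about the problem only through solves and return a feasible pair $(x,s)$. Such a method is *label-invariant* if the following holds. Whenever a permutation maps blocks to blocks and fixes all previous answers, it also fixes the next query or the output.

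This property holds for methods built from componentwise operations and from sums and minima over blocks or over all indices. In particular, it holds for our algorithm, which brings the gap below $n/2$ with $O((r+1)\sqrt\ell\log^{9/2}n)$ solves.

**Theorem 3.** Let $r\ge1$ and $\ell\ge4$, and let $n\ge16r^2\ell$ be a multiple of $\ell$. For every label-invariant method that makes fewer than $r\lfloor\sqrt\ell/2\rfloor$ solves, there is a problem of coupling rank at most $r$ on which its output has $x^Ts\ge n/2$.

**Proof.** Append the query $d=e$, $g=x+s-2e$. For a feasible output, its answer is $(x-e,s-e)$. We answer the queries in at most $r$ groups of at most $\lfloor\sqrt\ell/2\rfloor$, opening a new block for each group. The matrix $A$ is chosen at the end.

We maintain orthogonal subspaces $X$ and $S$ containing all answers $\Delta x$ and $\Delta s$, respectively. We also maintain vectors $\hat x,\hat s\ge0$ with

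$$e^T\hat x=e^T\hat s=n/4,\qquad \xi:=\hat x-e\perp S,\qquad \zeta:=\hat s-e\perp X.\tag{18}$$

Initially $X=S=\{0\}$ and $\hat x=\hat s=e/4$. Let $J$ be the union of the unopened blocks, and let $U$ be the set of unused indices in the open block. The following properties will also be maintained.

- The vectors $\hat x,\hat s$ and all vectors of $X$ and $S$ are constant on $J$ and constant on $U$.
- We have $\hat x_i=\hat s_i\le\frac14$ on $J$, $\hat x_i=\hat s_i\le\sqrt{n/\ell}$ on $U$, and $\hat x_i\hat s_i=0$ elsewhere.

By the first property, redistributing the mass of $\hat x$ or $\hat s$ within $J$ or within $U$ preserves (18). By the second,

$$\Gamma:=\xi^T\zeta=\hat x^T\hat s+n/2\in[n/2,\,2n].$$

*Opening a block.* Take a block $U$ out of $J$ and set $\hat x_i=\hat s_i=\sqrt{n/\ell}$ on it. Lower the entries on the rest of $J$ equally, so that the sums are preserved. This can be done $r$ times, since $r\sqrt{n\ell}\le n/4$.

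*Answering a query.* By label invariance, $d$ and $g$ are constant on $J$ and on $U$. Multiplying $d$ by a positive scalar only rescales $\Delta x$ and $\Delta s$, so we may assume that $d=1$ on $U$. We claim that

$$g=(p+\lambda\xi)/d+d(\sigma+\lambda\zeta)$$

for some $\lambda\in\mathbb R$, $\sigma\in S$ and $p\perp S+\mathbb R\zeta$. To see this, let $\zeta_0$ be the component of $d\zeta$ orthogonal to $dS$. The vectors $p/d+d\sigma$ fill $\zeta_0^\perp$, while

$$\zeta_0^T(\xi/d+d\zeta)=\Gamma+\|\zeta_0\|^2>0.$$

This proves the claim. The equation for $g$ also shows that $p$ is constant on $J$ and on $U$.

Choose distinct $i,j\in U$, put $w=\sqrt{\Gamma/2}\,(e_i-e_j)$, and answer

$$\Delta x=p+\lambda(\xi+w),\qquad\Delta s=\sigma+\lambda(\zeta-w).$$

Add $p$ and $\xi+w$ to $X$, and add $\zeta-w$ to $S$. These spaces remain orthogonal, because $w$ is orthogonal to every vector constant on $U$ and $\|w\|^2=\xi^T\zeta$.

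Now set $\hat x_i=\hat s_j=\sqrt{2\Gamma}$ and $\hat x_j=\hat s_i=0$. Remove $i,j$ from $U$, and adjust the rest of $U$ equally to preserve the sums. The new vectors $\xi',\zeta'$ satisfy

$$\xi'^T\zeta=\xi'^Tw=\Gamma,\qquad \zeta'^T\xi=-\zeta'^Tw=\Gamma,\qquad\zeta'^Tp=0.$$

Hence (18) holds for the enlarged spaces.

Each of $\hat x,\hat s$ loses the mass $\sqrt{2\Gamma}\in[\sqrt n,2\sqrt n]$ from $U$. The indices $i,j$ previously held at most $2\sqrt{n/\ell}\le\sqrt n$, so the common value on $U$ does not rise. It stays nonnegative, since the initial mass $\sqrt{n\ell}$ suffices for the whole group.

*Closing a block.* At least $\ell-\sqrt\ell\ge2$ indices remain in $U$. Move the remaining mass of $\hat x$ to one of them and that of $\hat s$ to another, and set $U=\emptyset$.

Finally, let the rows of $A$ be the vectors $\zeta-w$. They are independent, since each is nonconstant on a set where all earlier rows are constant. Two rows from the same group differ only within that group's block. Replacing every row by the first row of its group therefore gives a matrix $E$ as in (4). We have $\operatorname{range}A^T=S$ and $\ker A\supseteq X$, so all answers are correct for this problem.

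The appended query shows that $x-e\in X$ and $s-e\in S$. From $\zeta^T(x-e)=0$ we obtain $e^Tx=\frac34n+\hat s^Tx\ge\frac34n$. In the same way, $e^Ts\ge\frac34n$. Hence $x^Ts=e^Tx+e^Ts-n\ge n/2$. □

For $\ell=4$, the constructed matrix has at most $r$ rows. Thus, when $n$ is large, the linear dependence on $m$ in Corollary 1 is also necessary for this class of methods, up to logarithmic factors.

## 6. Conclusions

Placing the second-order term under the square root gives a corrector that exploits the one-sidedness of the Darvay–Takács neighborhood. Given the blocks and a balanced start, the iteration bound is linear in the coupling rank, proportional to the square root of the block size, and polylogarithmic in the number of blocks. No polygonal path in a fixed two-sided neighborhood achieves such a bound in the worst case. For halving the gap when $n\ge16r^2\ell$, the number of solves is optimal up to logarithms among deterministic label-invariant methods.

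The constants were chosen to simplify the proofs, and we have not tested the algorithm numerically. It remains open whether the block bound can be obtained without knowing the partition, and whether a constant number of correctors per iteration is enough.
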